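# Inverse Strongly Monotone Problems in Banach Spaces: A Reduction from Nonsmooth Minimization and the Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the geometry of a Banach space limits deterministic methods for inverse strongly monotone operators. On any bounded closed convex subset of any Banach space, a method that solves such variational inequalities with gap $\delta$ in $n$ evaluations yields a method that minimizes Lipschitz convex functions with error $O(\sqrt\delta\log^3n)$. For an infinite-dimensional space $E$, let $q(E)$ be the infimum of the exponents $q$ for which $E$ has an equivalent $q$-uniformly convex norm. We prove that the best worst-case residual after $n$ evaluations is $n^{-2/q(E)+o(1)}$ for one operator with a zero in the unit ball. For a fixed number $m\ge2$ of operators with a common zero there, it is $n^{-1/q(E)+o(1)}$. A polynomial rate is therefore possible exactly in superreflexive spaces. In contrast, an anchored proximal point algorithm for one maximal monotone operator with a zero has residual $O(1/n)$ in every reflexive space.

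## 1. Introduction

Let $E$ be a real Banach space with closed unit ball $B_E$ and dual $E^*$, and write $\langle x,f\rangle$ for $f(x)$. Given a nonempty closed convex set $C\subset E$ and $A:C\to E^*$, the variational inequality problem [1] asks for $z\in C$ such that $\langle y-z,Az\rangle\ge0$ for all $y\in C$. We denote the solution set by $\mathrm{VI}(C,A)$ and call $\sup_{y\in C}\langle x-y,Ax\rangle$ the *gap* of $x\in C$. For $\alpha>0$, the operator $A$ is called $\alpha$-inverse strongly monotone, or cocoercive, if

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2\qquad\forall x,y\in C. \tag{1}$$

The usual tools for such operators are the duality mapping $J$, the function $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$, and the generalized projection $\Pi_Cx$, which minimizes $\phi(\cdot,x)$ over $C$. Iiduka and Takahashi [2] combined them with Haugazeau's hybrid method to approximate a zero of $A$. Kimura and Nakajo [3] treated constraints and countable families. For a finite family, their theorem gives the following.

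**Theorem 1** (Kimura and Nakajo [3]). *Let $E$ be 2-uniformly convex and uniformly smooth. Let $A_1,\dots,A_m:C\to E^*$ be $\alpha$-inverse strongly monotone with $F=\bigcap_i\mathrm{VI}(C,A_i)\ne\emptyset$, and let $i(n)$ run cyclically through $1,\dots,m$. For sufficiently small $\lambda>0$, the sequence given by $x_1=x\in C$ and*

$$\begin{aligned}
y_n&=\Pi_CJ^{-1}(Jx_n-\lambda A_{i(n)}x_n),\\
C_n&=\{z\in C:\phi(z,y_n)\le\phi(z,x_n)+2\lambda\langle x_n-z,A_{i(n)}x_n\rangle\},\\
Q_n&=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{C_n\cap Q_n}x
\end{aligned}$$

*converges strongly to $\Pi_Fx$.*

They derived a proximal point algorithm from the same argument. The assumption of 2-uniform convexity persists in later work such as [4], although it excludes $L^p$ for $p>2$. We ask what is lost without it, whichever algorithm is used.

A *method with $n$ evaluations* is a deterministic procedure that chooses points $x_1,\dots,x_{n+1}$. Each point is an arbitrary function of the values of the operators at the preceding points, and $x_{n+1}$ is the output. Put

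$$e_n^m(E)=\inf_{\text{methods}}\ \sup_{A_1,\dots,A_m}\ \max_i\|A_ix_{n+1}\|, \tag{2}$$

where $A_1,\dots,A_m:E\to E^*$ are 1-inverse strongly monotone and have a common zero in $B_E$.

In an infinite-dimensional Hilbert space, $e_n^1$ has order $1/n$. Halpern's iteration attains this order [5–7], and no method improves it [8]. In 2-uniformly convex spaces, the mirror-prox method [9] attains $O(1/n)$ for a weaker gap. The lower bounds for smooth convex problems in $\ell_p$ (see [10, 11]) concern gradients, and for gradients the Frank–Wolfe method attains $O(1/n)$ in every normed space [12]. These results leave open whether (1) alone gives the Hilbert rate in $L^p$, or even in $L^1$.

We show that it does not. Our results are as follows.

- On every bounded closed convex set, minimizing a Lipschitz convex function reduces to solving an inverse strongly monotone variational inequality. The accuracy is squared, up to a logarithmic factor (Theorem 6).
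- In every infinite-dimensional $E$, we have $e_n^1(E)=n^{-2/q(E)+o(1)}$ and $e_n^m(E)=n^{-1/q(E)+o(1)}$ for fixed $m\ge2$ (Theorem 12). If $E$ has an equivalent $q(E)$-uniformly convex norm, the bounds match up to a factor $O(\log^6n)$.
- The upper bounds come from an explicit scheme in $q$-uniformly convex spaces. It needs no smoothness and no hybrid projection, and it handles countable families with a common solution. It converges strongly for every rate exponent below the optimal one, and at the optimal one when $q=2$ (Theorems 10 and 11).
- For one maximal monotone operator with a zero, metric resolvents give the Hilbert rate in every reflexive space (Theorem 14).

The main new tool is Theorem 5. It replaces the subgradients of a maximum of affine functions by an inverse strongly monotone operator that reveals these functions one at a time. It plays the role of smoothing [10, 13], but the operator is not a gradient and its constant does not depend on the space.

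Several ideas come from earlier work. We use the resisting oracle of Nemirovsky and Yudin [14]. A hard operator is also defined by inverting a monotone map on a simplex in [15]. The passage from one scale to a power type follows Pisier [16] and Lancien [17], and related links between geometry and complexity appear in [18, 19]. Our scheme is a regularized Frank–Wolfe iteration; see [20] for the unregularized one. Its Lyapunov function is a regularized gap [21], used for best response dynamics in [22] and, in effect, for Halpern's iteration in [7].

## 2. Preliminaries

The modulus of convexity of $E$ is

$$\delta_E(\epsilon)=\inf\{1-\|x+y\|/2:x,y\in B_E,\ \|x-y\|\ge\epsilon\}.$$

For $q\ge2$, the space is $q$-uniformly convex if $\delta_E(\epsilon)\ge c\epsilon^q$ for some $c>0$. Let $q(E)$ be the infimum of those $q$ for which some equivalent norm has this property. If there is none, put $q(E)=\infty$ and $1/q(E)=0$. By the theorems of Enflo and Pisier, $q(E)<\infty$ exactly when $E$ is superreflexive [16]. For infinite-dimensional $L^p$ with $1<p<\infty$, we have $q(L^p)=\max\{2,p\}$.

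**Theorem 2** (Xu [23]). *If $E$ is $q$-uniformly convex, there is $c_q>0$ such that, for $x,y\in E$ and $\theta\in[0,1]$,*

$$\|\theta x+(1-\theta)y\|^q\le\theta\|x\|^q+(1-\theta)\|y\|^q-c_q\theta(1-\theta)^q\|x-y\|^q.$$

In such a space, let $s$ minimize $\Gamma(y)=\langle y,f\rangle+\|y-x\|^q$ over $C$. Comparing $s$ with $\theta y+(1-\theta)s$ and letting $\theta\to0$ gives

$$\Gamma(y)\ge\Gamma(s)+c_q\|y-s\|^q\qquad\forall y\in C. \tag{3}$$

We use two standard facts from [24]. A continuous mapping on a compact convex subset of $\mathbb R^N$ has a solution of its variational inequality. For continuous monotone $A$, Minty's lemma says that $z\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle y-z,Ay\rangle\ge0$ for all $y\in C$. We also use Dvoretzky's theorem [25]: an infinite-dimensional Banach space has almost Euclidean subspaces of every finite dimension.

Define functions on $E^*$ by $U_0(f)=\|f\|$ and

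$$U_{k+1}(f)=\sup_{\|d\|\le1}\tfrac12\bigl(U_k(f+d)+U_k(f-d)\bigr),$$

and put $\nu_k=U_k(0)$. These functions are even, 1-Lipschitz and nondecreasing in $k$, and $\|f\|\le U_k(f)\le\|f\|+\nu_k$. By induction,

$$\nu_L=\sup\mathbb E\Bigl\|\sum_{i=1}^L\epsilon_id_i\Bigr\|, \tag{4}$$

where the $\epsilon_i$ are independent random signs and $d_i\in B_{E^*}$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. The next lemma is essentially due to Pisier [16]. We include a proof.

**Lemma 3.** *If $E\ne\{0\}$, $1/2\le\gamma<1$ and $\nu_L=O(L^\gamma)$, then $q(E)\le1/(1-\gamma)$.*

*Proof.* Put $G_L=L^{-1}\sum_{k=0}^{L-1}U_k$. For $\|d\|\le1$, telescoping gives

$$\tfrac12\bigl(G_L(f+d)+G_L(f-d)\bigr)\le G_L(f)+\nu_L/L.$$

The function $\varphi_L(x)=\nu_L^{-1}\sup_f\{\langle x,f\rangle-G_L(f)\}$ is even and convex on $B_E$, with values in $[-1,0]$. Testing the suprema for $x$ and $y$ at $f+d$ and $f-d$, we obtain

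$$\frac{\varphi_L(x)+\varphi_L(y)}2-\varphi_L\Bigl(\frac{x+y}2\Bigr)\ge\frac{\|x-y\|}{2\nu_L}-\frac1L .$$

For $x\ne y$, the right side is at least $1/L$ for some power $L$ of two with $L=O(\|x-y\|^{-1/(1-\gamma)})$. Fix $\epsilon>0$ and put $r=(1+\epsilon)/(1-\gamma)$. The bounded even convex function $\varphi=\sum_{k\ge0}2^{-k\epsilon}(\varphi_{2^k}-\varphi_{2^k}(0))$ then satisfies, for some $c>0$,

$$\frac{\varphi(x)+\varphi(y)}2-\varphi\Bigl(\frac{x+y}2\Bigr)\ge c\|x-y\|^r .$$

Taking $y=-x$ shows that $B'=\{x\in B_E:\varphi(x)\le c\}$ lies in $\frac12B_E$. Since $\varphi$ is Lipschitz on $\frac34B_E$, the set $B'$ is a closed symmetric convex neighborhood of $0$. For the same reason, it contains a ball of radius $c'\|x-y\|^r$ around the midpoint of any $x,y\in B'$, where $c'>0$ is fixed. Thus $B'$ is the unit ball of an equivalent $r$-uniformly convex norm. Let $\epsilon\to0$. □

A space has the Kadec–Klee property if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex spaces have this property. We write $P_F$ for the metric projection onto $F$, and we put $\theta_n=2/(n+2)$ throughout.

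**Lemma 4.** *Let $E$ be reflexive and strictly convex with the Kadec–Klee property. Let $F\subset E$ be nonempty, closed and convex, let $z=P_Fx$, and let $h$ be a positive multiple of $\|\cdot-x\|^q$, where $q\ge2$. Suppose that $\{s_n\}$ is bounded, that $x_{n+1}=(1-\theta_n)x_n+\theta_ns_n$, and that every weak cluster point of $\{x_n\}$ lies in $F$. Suppose also that real numbers $V_n\ge-h(z)$ satisfy*

$$V_{n+1}\le(1-\omega_n)V_n-\omega_nh(s_n)+o(1/n),$$

*where $\omega_n\in[0,1]$ and $\omega_n/\theta_n\to\rho\in\,]0,1[$. Then $x_n\to z$.*

*Proof.* Put $W_n=V_n+h(z)\ge0$ and $u_n=h(x_n)-h(z)$. The sequence $\{u_n\}$ is bounded, and $\liminf u_n\ge0$ by weak lower semicontinuity. Convexity gives

$$u_{n+1}\le(1-\theta_n)u_n+\theta_n(h(s_n)-h(z)).$$

Multiply this by $\rho$ and add the inequality for $V_n$. Since $\rho\theta_n-\omega_n=o(1/n)$, we get

$$W_{n+1}+\rho u_{n+1}\le(1-\omega_n)(W_n+\rho u_n)+\omega_n\bigl(-(1-\rho)u_n+o(1)\bigr).$$

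As $\sum\omega_n=\infty$, it follows that $\limsup(W_n+\rho u_n)\le0$. Hence $\|x_n-x\|\to\|z-x\|$, and $z$ is the only weak cluster point. The Kadec–Klee property finishes the proof. □

## 3. Main Results

For an integer $N\ge3$, put $\Lambda=1+\lceil\log_2N\rceil$ and $K_N=9\Lambda^6$.

**Theorem 5.** *Let $E$ be a Banach space, $N\ge3$ and $\alpha>0$. Let $\psi_1,\dots,\psi_N$ be affine functions on $E$ with derivatives $f_1,\dots,f_N\in B_{E^*}$, and put $\psi=\max_j\psi_j$. There are operators $A^{(t)}:E\to E^*$ for $1\le t\le N$, each determined by $N,\alpha,\psi_1,\dots,\psi_t$ alone, such that $A=A^{(N)}$ has the following properties.*

(i) *$A$ is $\alpha$-inverse strongly monotone.*

(ii) *If $\psi(x)\le0$, then $Ax=0$.*

(iii) *If $\psi(x)\ge5K_N\alpha$, then $Ax$ is a convex combination of those $f_j$ for which $\psi_j(x)\ge\psi(x)-5K_N\alpha$.*

(iv) *If $\psi_j(x)\le\psi_t(x)$ for all $j>t$, then $Ax=A^{(t)}x$.*

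*Proof.* Write $K=K_N$ and $\eta=1/N$. Let

$$\Delta=\Bigl\{\pi\in\mathbb R^N:\pi_j\ge0,\ \sum_j\pi_j\le1\Bigr\},\qquad\sigma_j=\pi_j+\dots+\pi_N .$$

We first construct a mapping on $\Delta$ that is strongly monotone for the $\ell_1$ norm and whose $j$th coordinate, apart from a skew term, is controlled by $\sigma_j+\eta$.

Consider the blocks $I=\{i2^k+1,\dots,(i+1)2^k\}\cap\{1,\dots,N\}$ with $i\ge0$ and $0\le k<\Lambda$, counted with multiplicity. Each index lies in $\Lambda$ blocks. Each set $\{j,\dots,N\}$ is a disjoint union of at most $\Lambda$ blocks, as in the proof of the Rademacher–Menshov theorem. Define

$$\begin{aligned}
P_j(\pi)&=(\sigma_j+\eta)\log(1+\pi_j/\eta^2),\\
Q_j(\pi)&=\sum_{I\ni j}\Bigl(\pi_j+2\sum_{i\in I,\,i>j}\pi_i\Bigr),\\
S_j(\pi)&=\sum_{i<j}\pi_i-\sum_{i>j}\pi_i,
\end{aligned}$$

and put $B=2\Lambda P+4\Lambda^5Q+KS$.

Let $v\in\mathbb R^N$, $D_j=v_j+\dots+v_N$ and $D=\max_j|D_j|$. With $w_j=(\pi_j+\eta^2)/(\sigma_j+\eta)$, differentiation gives

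$$v\cdot P'(\pi)v=\sum_j\frac{v_j^2}{w_j}+\sum_jv_jD_j\log(1+\pi_j/\eta^2).$$

Put $\sigma_{N+1}=0$. The inequality $1-u\le-\log u$ yields

$$\sum_jw_j\le\sum_j\log\frac{\sigma_j+\eta}{\sigma_{j+1}+\eta}+N\eta\le\log(N+1)+1\le\Lambda .$$

Also $0\le\log(1+\pi_j/\eta^2)\le2\Lambda$. By the Cauchy–Schwarz inequality,

$$v\cdot P'(\pi)v\ge\frac{\|v\|_1^2}\Lambda-2\Lambda\|v\|_1D\ge\frac{\|v\|_1^2}{2\Lambda}-2\Lambda^3D^2 .$$

The mappings $Q$ and $S$ are linear, with

$$v\cdot Qv=\sum_I\Bigl(\sum_{i\in I}v_i\Bigr)^2\ge\frac{D^2}\Lambda,\qquad v\cdot Sv=0 .$$

Hence $v\cdot B'(\pi)v\ge\|v\|_1^2$. Integrating along segments, we obtain

$$(B(\pi)-B(\pi'))\cdot(\pi-\pi')\ge\|\pi-\pi'\|_1^2\qquad\forall\pi,\pi'\in\Delta. \tag{5}$$

Since $0\le P_j\le2\Lambda(\sigma_j+\eta)$ and $0\le Q_j\le2\Lambda\sigma_j$, we also have

$$0\le B_j-KS_j\le K(\sigma_j+\eta),\qquad -K\le B_j\le2K,\qquad B(0)=0. \tag{6}$$

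Now put $a_j(x)=\psi_j(x)/\alpha-2Kj/N$ and $\Delta_t=\{\pi\in\Delta:\pi_j=0\text{ for }j>t\}$. Let $\pi^t(x)\in\Delta_t$ solve

$$(B(\pi)-a(x))\cdot(\pi'-\pi)\ge0\qquad\forall\pi'\in\Delta_t. \tag{7}$$

The solution is unique by (5), and it involves only $a_1(x),\dots,a_t(x)$. Define

$$A^{(t)}x=\sum_{j\le t}\pi^t_j(x)f_j,$$

and write $\pi(x)=\pi^N(x)$.

Adding (7) at $x$ and at $y$ and using (5) gives

$$\langle x-y,Ax-Ay\rangle=\alpha\,(a(x)-a(y))\cdot(\pi(x)-\pi(y))\ge\alpha\|\pi(x)-\pi(y)\|_1^2 .$$

This proves (i), because $\|Ax-Ay\|\le\|\pi(x)-\pi(y)\|_1$. If $\psi(x)\le0$, then $\pi=0$ solves (7), which proves (ii).

Fix $x$ and omit it from the notation. Moving mass from coordinate $j$ to coordinate $i$ in (7) shows that

$$\pi_j>0\ \Longrightarrow\ a_i-a_j\le B_i(\pi)-B_j(\pi)\quad\text{for every }i. \tag{8}$$

If $\sum_j\pi_j<1$, we may add mass to any coordinate, so $a_i\le B_i(\pi)\le2K$ for all $i$. Under the hypothesis of (iii), we have $\max_ia_i\ge\psi(x)/\alpha-2K\ge3K$, and therefore $\sum_j\pi_j=1$. By (6) and (8), $\pi_j>0$ implies $a_j\ge\psi(x)/\alpha-5K$. This proves (iii).

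For (iv), suppose that the last index $j$ with $\pi_j>0$ exceeds $t$. Then

$$S_j(\pi)-S_t(\pi)=\sum_{t\le i<j}\pi_i+\sum_{t<i\le j}\pi_i\ge\sigma_t .$$

By (6) and (8),

$$2K\eta\le a_t-a_j\le K(\sigma_t+\eta)-K\sigma_t=K\eta,$$

a contradiction. Hence $\pi\in\Delta_t$, and uniqueness gives $\pi=\pi^t$. □

Our first consequence holds in finite and infinite dimensions alike. It transfers deterministic lower bounds for nonsmooth convex minimization to inverse strongly monotone operators.

**Theorem 6.** *Let $C$ be a nonempty bounded closed convex subset of a Banach space $E$, and let $n\ge2$ and $\delta>0$. Suppose that a method with $n$ evaluations at points of $C$ returns a point of $C$ with gap at most $\delta$ for every 1-inverse strongly monotone operator of $E$ into $E^*$. Then there is a deterministic procedure which, for every convex 1-Lipschitz $\varphi:E\to\mathbb R$, uses the value and one subgradient of $\varphi$ at each of $n$ points of $C$ and returns $x\in C$ with*

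$$\varphi(x)-\inf_C\varphi\le2\sqrt{5K_{n+1}\delta}.$$

*Proof.* Put $N=n+1$ and $\alpha=\sqrt{\delta/(5K_N)}$. After adding to $\varphi$ a constant determined by its first observed value and the diameter of $C$, we may assume that $\varphi\ge5K_N\alpha$ on $C$.

Run the given method. When it asks for the value at $x_t$, obtain $f_t\in\partial\varphi(x_t)$, put

$$\psi_t(y)=\varphi(x_t)+\langle y-x_t,f_t\rangle,$$

and answer $\alpha A^{(t)}x_t$. For the analysis, define $\psi_N$ in the same way at the output $x_N$.

Since $\psi_j(x_t)\le\varphi(x_t)=\psi_t(x_t)$ for all $j$, Theorem 5(iv) shows that all the answers are values of the single 1-inverse strongly monotone operator $\alpha A$. By Theorem 5(iii) and the inequalities $\psi_j\le\varphi$, every $y\in C$ satisfies

$$\varphi(x_N)-5K_N\alpha-\varphi(y)\le\langle x_N-y,Ax_N\rangle\le\delta/\alpha .$$

The choice of $\alpha$ gives the result. □

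We next find suitable functionals in an arbitrary infinite-dimensional space. A *rule of length $N$* is a mapping $Y$ that assigns a linear subspace of $E$ to each sequence $(f_1,\dots,f_{j-1})$ in $B_{E^*}$, where $1\le j\le N$. The dimensions of these subspaces must have a common finite bound, called the *width*.

A sequence $f_1,\dots,f_N$ in $B_{E^*}$ *obeys* the rule if each $f_j$ vanishes on $Y(f_1,\dots,f_{j-1})$. The rule *forces* $\tau>0$ if every sequence obeying it has a convex combination of norm at most $\tau$. Let $\tau_N$ be the infimum of the numbers forced by rules of length $N$. Then $\tau_{N+1}\le\tau_N\le1$.

**Lemma 7.** *If $E$ is infinite-dimensional, then $\tau_N\ge N^{-1/q(E)}$ for every $N$.*

*Proof.* We proceed in four steps.

*Step 1: $\tau_N\ge N^{-1/2}$.* Given a rule of width $M$ and $\epsilon\in\,]0,1[$, take a subspace of $E^*$ of dimension $M+N$ carrying a Euclidean norm with $(1-\epsilon)|f|\le\|f\|\le|f|$. In it we can successively choose orthonormal $f_1,\dots,f_N$ that obey the rule. All their convex combinations have norm at least $(1-\epsilon)N^{-1/2}$.

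*Step 2: $\tau_{kl}\le\tau_k\tau_l$.* Let $Y$ of length $k$ force $a$, and let $Y'$ of length $l$ force $b$. Divide $kl$ moves into $l$ blocks. For the $i$th completed block, select a convex combination $u_i$ of minimal norm and put $g_i=u_i/\max\{a,\|u_i\|\}$. During block $i$, use the sum of $Y'(g_1,\dots,g_{i-1})$ and the subspace that $Y$ assigns to the earlier moves of that block.

If this rule is obeyed, then $g_i=u_i/a$, and the $g_i$ obey $Y'$. So the rule forces $ab$.

*Step 3: for each $N$, some rule of length $N$ has the property that every sequence obeying it satisfies*

$$\Bigl\|\sum_{j\le N}f_j\Bigr\|\le\Sigma_N:=2\sum_{k\le N}\tau_k. \tag{9}$$

For $k\le N$, choose a rule $Y_k$ of length $k$ that forces $2\tau_k$. At move $j$, use the sum of all subspaces $Y_k(f_{i_1},\dots,f_{i_s})$ with $0\le s<k\le N$ and $i_1<\dots<i_s<j$. This rule has finite width. If it is obeyed, every subsequence of length $k$ obeys $Y_k$. Thus, for $x\in B_E$, the $k$th largest of the numbers $\langle x,f_j\rangle$ is at most $2\tau_k$. Summing over $k$ gives (9).

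*Step 4.* Put $q=q(E)$ and suppose that $\tau_k<k^{-1/q}$ for some $k$. By Step 1, we have $k\ge2$ and $\tau_k=k^{\gamma_0-1}$ with $1/2\le\gamma_0<1-1/q$. Step 2 gives $\Sigma_N=O(N^{\gamma_0})$. Choose $\gamma\in\,]\gamma_0,1-1/q[$, and fix $N\ge2$ with $\Sigma_N\le N^\gamma$. Let $M$ be the width of the rule in Step 3.

Consider a sum $X=\sum_{i\le L}\epsilon_id_i$ as in (4), with partial sums $X_i$. Since $U_{L-i}$ is 1-Lipschitz,

$$U_{L-i}(X_i)\le U_{L-i+1}(X_{i-1})+\epsilon_ic_i,$$

where $|c_i|\le1$ and $c_i$ depends only on the earlier signs. Hence $\|X\|\le\nu_L+\sum_i\epsilon_ic_i$. Orthogonality of scalar martingale differences gives

$$\mathbb E(\|X\|-\nu_L)_+\le\sqrt L,\qquad\mathbb E|\langle y,X\rangle|\le\sqrt L\quad(y\in B_E).$$

Let $Z\subset E$ be a subspace of dimension at most $M$. Using an Auerbach basis of $Z$, we get $\mathbb E\|X|_Z\|\le M\sqrt L$. By the Hahn–Banach theorem, some $X'$ vanishes on $Z$ and satisfies $\|X-X'\|=\|X|_Z\|$. Then $f=X'/\max\{\nu_L,\|X'\|\}$ lies in $B_{E^*}$, vanishes on $Z$, and satisfies

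$$\mathbb E\|X-\nu_Lf\|\le2\,\mathbb E\|X|_Z\|+\mathbb E(\|X\|-\nu_L)_+\le(2M+1)\sqrt L .$$

Now divide a sum of length $NL$ into $N$ consecutive blocks. Apply this construction to each block, conditionally on the earlier blocks, with $Z$ prescribed by the rule of Step 3. The resulting functionals obey the rule, so (9) yields

$$\nu_{NL}\le N^\gamma\nu_L+N(2M+1)\sqrt L .$$

Since $\gamma>1/2$, iteration over powers of $N$ and monotonicity give $\nu_L=O(L^\gamma)$. Lemma 3 now gives $q\le1/(1-\gamma)<q$, a contradiction. □

**Theorem 8.** *Let $E$ be an infinite-dimensional Banach space, $n\ge2$ and $N=n+1$. Then*

$$e_n^1(E)\ge\frac{N^{-2/q(E)}}{5K_N},\qquad e_n^m(E)\ge\frac{N^{-1/q(E)}}{80K_N}\quad(m\ge2).$$

*Proof.* Fix a method, extended arbitrarily to answers that it would never receive. Let $0<\tau<N^{-1/q(E)}$. Choose unit vectors $e\in E$ and $f_0\in E^*$ with $\langle e,f_0\rangle=1$. To a sequence $f_1,\dots,f_N$ in $B_{E^*}$ we attach operators by Theorem 5.

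- If $m=1$, take $\psi_j(x)=\tau-\langle x,f_j\rangle$, $\alpha=\tau/(5K_N)$ and $A_1=\alpha A$.
- If $m\ge2$, take $\psi_j(x)=\tau/4-\frac12\langle x,f_j+f_0\rangle$, $\alpha=\tau/(40K_N)$ and $A_1=\alpha A$. For $i\ge2$, put $A_ix=\langle x,f_0\rangle f_0$.

All the $A_i$ are 1-inverse strongly monotone.

Run the method, answering at $x_t$ with $\alpha A^{(t)}x_t$ in place of $A_1x_t$. Then $x_t$ depends only on $f_1,\dots,f_{t-1}$, so

$$Y(f_1,\dots,f_{t-1})=\operatorname{span}\{e,x_1,\dots,x_t\}$$

defines a rule of length $N$. By Lemma 7, some sequence obeying this rule has all its convex combinations of norm greater than $\tau$. Fix such a sequence.

We have $\langle x_t,f_j\rangle=0$ for $j\ge t$, so $\psi_j(x_t)=\psi_t(x_t)$ for these $j$. By Theorem 5(iv), the answers given are the true values of $A_1$.

There is $w\in B_E$ with $\langle w,f_j\rangle>\tau$ for all $j$. Otherwise, separating the convex set $\{(\langle w,f_j\rangle)_j:w\in B_E\}$ from $]\tau,\infty[^N$ would produce a convex combination of the $f_j$ of norm at most $\tau$.

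Suppose that $m=1$. Then $A_1w=0$ by Theorem 5(ii). Since $\psi_N(x_N)=\tau=5K_N\alpha$, Theorem 5(iii) gives

$$\|A_1x_N\|\ge\alpha\tau=\frac{\tau^2}{5K_N}.$$

Suppose that $m\ge2$. The point $z=\frac12(w-\langle w,f_0\rangle e)$ lies in $B_E$ and satisfies $\langle z,f_0\rangle=0$ and $\psi(z)\le0$. It is therefore a common zero. If $|\langle x_N,f_0\rangle|\ge\tau/4$, then $\|A_2x_N\|\ge\tau/4$. Otherwise $\psi_N(x_N)\ge\tau/8=5K_N\alpha$, and Theorem 5(iii) gives

$$\|A_1x_N\|\ge|\langle e,A_1x_N\rangle|=\frac\alpha2=\frac{\tau}{80K_N}.$$

In both cases, let $\tau\to N^{-1/q(E)}$. □

**Remark 9.** The proof uses only a rule of width $n+2$. It therefore applies, with $p$ in place of $q(E)$, to $\ell_p^d$ for $2\le p\le\infty$ and $d\ge(n+1)(n+3)$. There we can choose the $f_j$ to be unit vectors supported on disjoint sets of $n+3$ coordinates.

## 4. The Variational Inequality Problem in Uniformly Convex Spaces

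We now give an algorithm that attains the exponents of Theorem 8. We allow errors in the evaluations in order to cover countable families.

**Theorem 10.** *Let $C$ be a nonempty closed convex subset of a $q$-uniformly convex Banach space $E$, where $q\ge2$. Let $A:C\to E^*$ be $\alpha$-inverse strongly monotone with $F=\mathrm{VI}(C,A)\ne\emptyset$. Let $0<\beta\le2/q$, $\kappa\ge0$ and $\lambda>0$, with $\lambda<c_q\alpha$ if $q=2$. Put $t_n=\lambda n^\beta$, and generate $\{x_n\}$ by $x_1=x\in C$ and*

$$\begin{aligned}
&\|g_n-Ax_n\|\le\kappa/n^2,\\
&s_n=\operatorname*{argmin}_{y\in C}\{t_{n+1}\langle y,g_n\rangle+\|y-x\|^q\},\\
&x_{n+1}=(1-\theta_n)x_n+\theta_ns_n .
\end{aligned} \tag{10}$$

*Then $\{x_n\}$ is bounded, and*

$$\langle x_n-y,Ax_n\rangle\le\frac{M+\|y-x\|^q}{\lambda n^\beta}\qquad\forall y\in C,\ n\ge1, \tag{11}$$

*where $M$ depends only on $q,c_q,\alpha,\beta,\lambda,\kappa$ and an upper bound for $\|Ax\|$. If $\beta<2/q$ or $q=2$, then $\{x_n\}$ converges strongly to $P_Fx$.*

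*Proof.* Put $h(y)=\|y-x\|^q$ and

$$V_n=\sup_{y\in C}\{t_n\langle x_n-y,Ax_n\rangle-h(y)\}.$$

Fix $y\in C$, and write $v=Ax_{n+1}-Ax_n$ and $r=\|s_n-y\|$. We have

$$x_{n+1}-s_n=(1-\theta_n)(x_n-s_n)=-\frac n2(x_{n+1}-x_n).$$

Hence (1) gives

$$\begin{aligned}
\langle x_{n+1}-y,Ax_{n+1}\rangle
&\le(1-\theta_n)\langle x_n-s_n,Ax_n\rangle+\langle s_n-y,Ax_n\rangle+r\|v\|-\frac{n\alpha}2\|v\|^2\\
&\le(1-\theta_n)\langle x_n-s_n,Ax_n\rangle+\langle s_n-y,Ax_n\rangle+\frac{r^2}{2n\alpha}.
\end{aligned}$$

By (3),

$$t_{n+1}\langle s_n-y,Ax_n\rangle\le h(y)-h(s_n)-c_qr^q+\frac{\kappa t_{n+1}r}{n^2}. \tag{12}$$

Define $\omega_n$ by $(1-\omega_n)t_n=(1-\theta_n)t_{n+1}$. Then $1/(n+2)\le\omega_n\le\theta_n$ and $\omega_n/\theta_n\to1-\beta/2$. Using $t_n\langle x_n-s_n,Ax_n\rangle\le V_n+h(s_n)$, we obtain

$$V_{n+1}\le(1-\omega_n)V_n-\omega_nh(s_n)+\varepsilon_n, \tag{13}$$

where

$$\varepsilon_n=\sup_{r\ge0}\Bigl\{\frac{t_{n+1}r^2}{2n\alpha}+\frac{\kappa t_{n+1}r}{n^2}-c_qr^q\Bigr\}.$$

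If $q=2$, then $t_{n+1}/(2n\alpha)\le\lambda/\alpha<c_q$, so $\varepsilon_n=O(n^{-2})$. If $q>2$, then

$$\varepsilon_n=O\bigl(n^{-(1-\beta)q/(q-2)}+n^{-q/(q-1)}\bigr).$$

Thus $\varepsilon_n=O(1/n)$ in all cases, and $\varepsilon_n=o(1/n)$ if $\beta<2/q$ or $q=2$.

Choose $M$ so that $\varepsilon_n\le M\omega_n$ for all $n$ and $\sup_{r\ge0}(\lambda\|Ax\|r-r^q)\le M$. Then $V_1\le M$, and (13) gives $V_n\le M$ by induction. This is (11).

Let $z=P_Fx$. Since $\langle x_n-z,Ax_n\rangle\ge0$, we have $V_n\ge-h(z)$. Together with (11), the same inequality gives

$$\langle z-s_n,Ax_n\rangle\le(M+h(s_n))/t_n .$$

Substituting this in (12) with $y=z$, we get

$$c_q\|s_n-z\|^q\le h(z)+2M+\Bigl(\frac{t_{n+1}}{t_n}-1\Bigr)h(s_n)+\frac{\kappa t_{n+1}}{n^2}\|s_n-z\|.$$

As $t_{n+1}/t_n\to1$, the sequence $\{s_n\}$ is bounded, and so is $\{x_n\}$. By monotonicity and (11), $\limsup_n\langle x_n-y,Ay\rangle\le0$ for every $y\in C$. Minty's lemma shows that all weak cluster points lie in $F$. The last assertion now follows from (13) and Lemma 4. □

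**Theorem 11.** *Let $E,C,q,\beta,\lambda$ be as in Theorem 10, and let $x\in C$. Let $\{A_i\}$ be a finite or countable family of $\alpha$-inverse strongly monotone operators of $C$ into $E^*$. Assume that $F=\bigcap_i\mathrm{VI}(C,A_i)\ne\emptyset$ and $\sup_i\|A_ix\|<\infty$.*

*For a family of $m$ operators, put $\mu_i=1/m$ and use $g_n=\sum_i\mu_iA_ix_n$ in (10). For an infinite family, put $\mu_i=2^{-i}$ and use*

$$g_n=\sum_{i\le m_n}\mu_iA_ix_n,\qquad m_n=\bigl\lceil\log_2\bigl(n^2(1+\|x_n-x\|)\bigr)\bigr\rceil .$$

*Then $m_n=O(\log n)$, and there is a constant $M$ such that, for all $z\in F$, $i$ and $n$,*

$$\|A_ix_n-A_iz\|^2\le\frac{M+\|z-x\|^q}{\alpha\mu_i\lambda n^\beta}. \tag{14}$$

*If $\beta<2/q$ or $q=2$, then $\{x_n\}$ converges strongly to $P_Fx$.*

*Proof.* Each $A_i$ is $1/\alpha$-Lipschitz, so $A=\sum_i\mu_iA_i$ is well defined. It is $\alpha$-inverse strongly monotone by convexity of $\|\cdot\|^2$. For $z\in F$ and $y\in C$,

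$$\langle y-z,Ay\rangle\ge\sum_i\mu_i\bigl(\alpha\|A_iy-A_iz\|^2+\langle y-z,A_iz\rangle\bigr), \tag{15}$$

and all terms on the right are nonnegative. If $y\in\mathrm{VI}(C,A)$, they all vanish. In that case $\langle u-y,A_iy\rangle=\langle u-z,A_iz\rangle\ge0$ for every $u\in C$. Hence $\mathrm{VI}(C,A)=F$.

The errors satisfy (10) with $\kappa=0$ in the finite case and $\kappa=\max\{1/\alpha,\sup_i\|A_ix\|\}$ in the infinite case. Theorem 10 applies, and (14) follows from (11) and (15). □

Combining the two directions determines the optimal exponent in every infinite-dimensional space.

**Theorem 12.** *Let $E$ be an infinite-dimensional Banach space. Put $b=2$ if $m=1$ and $b=1$ if $m\ge2$. There is an absolute constant $c>0$ such that*

$$e_n^m(E)\ge c\,n^{-b/q(E)}(\log n)^{-6}\qquad(n\ge2).$$

*If $E$ has an equivalent $q$-uniformly convex norm, then $e_n^m(E)=O(n^{-b/q})$ for each fixed $m$. Consequently,*

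$$\lim_{n\to\infty}\frac{-\log e_n^m(E)}{\log n}=\frac b{q(E)} .$$

*In particular, $e_n^m(E)$ decays polynomially if and only if $E$ is superreflexive.*

*Proof.* The lower bound is Theorem 8. For the upper bound, pass to the equivalent norm. This changes the constant in (1), the residuals and the norm of the common zero $z$ by bounded factors. Apply Theorem 11 with $C=E$, $x=0$ and $\beta=2/q$. The numbers $\|A_i0\|$ are uniformly bounded, so $M$ is independent of the operators.

For $m\ge2$, the estimate is (14). For $m=1$, take $y=z-v$ with $\|v\|\le1$ in (11). Since $\langle x_n-z,Ax_n\rangle\ge0$, this gives

$$\|Ax_n\|\le\frac{M+(\|z\|+1)^q}{\lambda n^{2/q}} .$$

Letting $q$ decrease to $q(E)$ gives the limit when $q(E)<\infty$. When $q(E)=\infty$, use instead the bound $e_n^m(E)\le1$, obtained by returning $0$. □

**Remark 13.** For infinite-dimensional $L^p$ with $2<p<\infty$, the optimal rates are $n^{-2/p}$ and $n^{-1/p}$, up to the logarithmic factor. In $L^1[0,1]$, $c_0$ and $C[0,1]$, no method beats a power of $1/\log n$. We do not claim that the power $6$ is optimal. The Hilbert exponent characterizes the condition $q(E)=2$, which is weaker than having an equivalent 2-uniformly convex norm.

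## 5. The Proximal Point Algorithm

Let $E$ be reflexive, and let $Ju=\{f\in E^*:\langle u,f\rangle=\|u\|^2=\|f\|^2\}$. Let $T\subset E\times E^*$ be maximal monotone, and let $r>0$. By Rockafellar's surjectivity theorem, in the form given in [26], for each $u\in E$ there is $(y,g)\in T$ with $rg\in J(u-y)$. In a smooth and strictly convex space, $y$ is the metric resolvent $J_ru$.

Kimura and Nakajo [3] treat the operators $J(I-J_r)$ and inverse strongly monotone operators under one set of conditions. The next theorem shows that the two classes have different complexity. In Hilbert spaces, strong convergence of anchored proximal iterations is due to [27], and the rate $O(1/n)$ is in [5, 6].

**Theorem 14.** *Let $E$ be a reflexive Banach space, $T\subset E\times E^*$ a maximal monotone operator with $F=T^{-1}0\ne\emptyset$, and $r>0$. Generate sequences by $x_1=x\in E$ and*

$$\begin{aligned}
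&(y_n,g_n)\in T,\qquad rg_n\in J(x_n-y_n),\\
&x_{n+1}=\theta_nx+(1-\theta_n)y_n .
\end{aligned}$$

*Then*

$$r\|g_n\|=\|x_n-y_n\|\le\frac{4\operatorname{dist}(x,F)}{n+1}. \tag{16}$$

*If $E$ is also strictly convex and has the Kadec–Klee property, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_Fx$.*

*Proof.* By translation, assume that $x=0$. Put $h=\frac12\|\cdot\|^2$, $t_n=r(n+1)/2$ and

$$V_n=\sup_{s\in E}\{t_n\langle y_n-s,g_n\rangle-h(s)\}=t_n\langle y_n,g_n\rangle+\tfrac12t_n^2\|g_n\|^2 .$$

Then $V_1=-\frac12\|y_1\|^2\le0$. With $s_n=(y_{n+1}-x_{n+1})/\theta_n$, we have

$$y_{n+1}=(1-\theta_n)y_n+\theta_ns_n,\qquad -t_{n+1}g_{n+1}\in Js_n .$$

The second relation says that $s_n$ attains the supremum defining $V_{n+1}$. Since $y_{n+1}-s_n=-\frac n2(y_{n+1}-y_n)$, monotonicity gives

$$\begin{aligned}
V_{n+1}&\le t_{n+1}\langle y_{n+1}-s_n,g_n\rangle-h(s_n)\\
&=\frac n{n+1}\,t_n\langle y_n-s_n,g_n\rangle-h(s_n)\\
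&\le\frac n{n+1}V_n-\frac1{n+1}h(s_n).
\end{aligned}$$

Hence $V_n\le0$ for all $n$. For $z\in F$, we have $\langle y_n,g_n\rangle\ge\langle z,g_n\rangle\ge-\|z\|\|g_n\|$. Therefore $t_n\|g_n\|\le2\|z\|$, which proves (16).

It also follows that $\{s_n\}$ is bounded. Since $g_n\to0$, maximality shows that every weak cluster point of $\{y_n\}$ lies in $F$. Finally, $V_n\ge-h(z)$ for all $z\in F$. Under the additional assumptions, Lemma 4 with $\omega_n=1/(n+1)$ gives $y_n\to P_Fx$, and (16) gives the same limit for $\{x_n\}$. □

**Remark 15.** An everywhere defined inverse strongly monotone operator is maximal monotone. Thus $n$ metric resolvent steps reduce its residual to $O(1/n)$ in every reflexive space. By Theorem 12, $n$ evaluations achieve only $n^{-2/p+o(1)}$ in the worst case in $L^p[0,1]$ for $2<p<\infty$. In a reflexive space that is not superreflexive, they achieve no polynomial rate. Theorem 14 concerns one operator, and we make no claim about the optimal rate for families of resolvents.
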